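# On the hold-out choice of the smoothing parameter in regularized boosting

Claude

*Autonomous unpublished manuscript*

Regularized boosting is trained on $n$ observations with total weights $1,2,\dots,K$, where $K$ tends to infinity or is infinite. The weight is then selected on $m$ held-out observations, with $m/\ln n\to\infty$. We show that the critical hold-out size is $\min(\ln K,\,n\ln n)$. If $m$ is of larger order and the minimizers have at most $n+1$ terms, the rule is Bayes-risk consistent under the assumptions of Lugosi and Vayatis. The main result is a converse for the exponential and logit costs. If $m$ is of smaller order, there are a base class and a distribution, both fixed and satisfying the same assumptions, for which the Bayes risk is at most $\epsilon$ but the probability of error is at least $1-\epsilon$ infinitely often, almost surely. The VC dimension of the class is bounded by an absolute constant.

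## 1. Introduction

Regularized boosting minimizes a convex empirical cost over combinations of base classifiers whose weights sum to $\lambda$. Lugosi and Vayatis [15] proved that, for a VC base class and under a denseness assumption, the method is consistent when $\lambda$ grows slowly with the sample size. They also let the data select $\lambda$ from an arbitrary divergent sequence by means of a penalty. Since the constants of the penalty need tuning, they suggest selecting $\lambda$ on a small held-out fraction of the data instead, and leave the consistency of that rule as an exercise [15, Section 5].

For a short list of candidates the exercise is solved by the union bound. One would expect the length of the list to matter little, because the candidates solve a single convex program with one scalar parameter. We show that this expectation is wrong. Suppose the whole sequence $\lambda=1,2,\dots$ is searched. Then holding out any fixed fraction of the data, even 99 percent, can select a classifier that errs on almost every new observation. The hold-out size needed to guarantee consistency is of order $n\ln n$, which is what a search over *all* votes of $n+1$ base classifiers would require.

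Earlier guarantees for validated regularization parameters include those of Chatterjee and Jafarov [4] for a variant of the cross-validated lasso, and of Feng and Simon [8] for estimators that depend smoothly on the parameter. On the negative side, Gärtner, Jaggi, and Maria [10] and Mairal and Yu [16] constructed data sets with exponentially long regularization paths. Sharma [18] used the design of [16] to prove computational hardness of tuning. Balcan, Nguyen, and Sharma [2] and Le, Nguyen, and Nguyen [11] gave pseudo-dimension lower bounds for tuning across problem instances. These constructions choose the training data adversarially, and Li and Singer [13] showed that a small Gaussian perturbation of the design makes the lasso path polynomially short.

The setting of [15] leaves much less freedom. The features take values $\pm1$ and form a class of bounded VC dimension, the data are i.i.d., and the distribution may not change with $n$. We show that, along a subsequence of sample sizes, the path can still contain $e^{cN\ln N}$ different classifiers, where $N/n$ tends to zero as slowly as we please.

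Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prepare the example, which is defined in Section 6 and analyzed in Section 7. One lemma is proved in the Appendix.

## 2. Setup and notation

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, let $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, and let $L^*$ be the Bayes risk. A real function $f$ predicts $1$ where it is positive and $-1$ elsewhere. Its probability of error is $L(f)$. Let $\mathcal C$ be a class of $\pm1$-valued base classifiers and $\mathcal F$ the set of their finite convex combinations.

A *cost function* is a differentiable, strictly convex, strictly increasing function $\phi$ with $\phi(0)=1$ and $\phi(-\infty)=0$. Given an i.i.d. training sample of size $n$, put
$$A(f)=\mathbb E\phi(-Yf(X)),\qquad A_n(f)=\frac1n\sum_{i=1}^n\phi(-Y_if(X_i)).$$
The denseness assumption is
$$\lim_{\lambda\to\infty}\ \inf_{f\in\lambda\mathcal F}A(f)=\inf_{f\text{ measurable}}A(f).\tag{D}$$

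For each positive integer $k$, let $f_k$ minimize $A_n$ over $k\mathcal F$. A minimizer exists because $\mathcal C$ has finitely many traces on the sample. Any measurable choice based on the training sample is allowed. By Carathéodory's theorem, one may always choose a minimizer with at most $n+1$ terms.

Theorem 1 of [15] states the following. If $\mathcal C$ has finite VC dimension, (D) holds, $k_n\to\infty$, and $k_n\phi'(k_n)\sqrt{\ln n/n}\to0$, then $L(f_{k_n})\to L^*$ almost surely.

The *hold-out rule* uses $m_n$ further independent observations. It returns a function $\widehat f_n$ that makes the fewest errors on them among the $f_k$ with $k\le K_n$. Ties are broken arbitrarily, and $K_n=\infty$ is allowed. Throughout, we assume $K_n\to\infty$ and $m_n/\ln n\to\infty$, and we write
$$\Psi_n=\min(\ln K_n,\ n\ln n).$$

## 3. Consistency and inconsistency

The main result concerns the exponential cost $e^z$ and the logit cost $\log_2(1+e^z)$.

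**Theorem 1.** *Assume that $\liminf m_n/\Psi_n=0$, and let $\epsilon\in(0,1)$. There exist a countable class $\mathcal C$ on $[0,1)$ with VC dimension bounded by an absolute constant, a distribution with $X$ uniform, and sample sizes $n_1<n_2<\cdots$ with the following properties, for both the exponential and the logit cost. Condition (D) holds, $L^*\le\epsilon$, and for any choice of the minimizers, almost surely,*
$$L(\widehat f_{n_j})\ge1-\epsilon\quad\text{for all sufficiently large }j.$$

A standard counting argument shows that $\Psi_n$ cannot be replaced by a quantity of larger order.

**Theorem 2.** *Let $\phi$ be any cost function, let $\mathcal C$ have finite VC dimension, and assume (D). If each $f_k$ has at most $n+1$ terms and $m_n/\Psi_n\to\infty$, then $L(\widehat f_n)\to L^*$ almost surely.*

REMARK. (SIZE OF THE HOLD-OUT.) For $K_n=\infty$, the rule can fail whenever $m_n=o(n\ln n)$. With sparse minimizers it is consistent whenever $n\ln n=o(m_n)$. So the penalty in Theorem 2 of [15] cannot be replaced by validation on a fixed fraction of the data unless the search is also restricted.

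REMARK. (SCOPE.) The example is a worst case. It uses exact minimizers, very large weights, and a specially built class that is not closed under negation, as the framework of [15] permits. We make no claim about stumps or trees, or about the boundary case in which $m_n$ and $\Psi_n$ have the same order.

PROOF OF THEOREM 2. Let $V$ be the VC dimension, and condition on the training sample. We count votes as in Freund and Schapire [9]. On $m=m_n$ points, there are at most $(m+1)^{V(n+1)}$ choices for the traces of $n+1$ base classifiers. Each choice yields at most $(m+1)^{n+1}$ sign patterns. The shatter coefficient of the candidates is therefore at most
$$\min\big(K_n,(m+1)^{(V+1)(n+1)}\big)=e^{o(m)}.$$
By the Vapnik–Chervonenkis inequality [5, Theorem 12.5], the probability that some hold-out error frequency differs from its mean by more than $t$ is at most $8e^{o(m)-mt^2/32}$. This is summable in $n$. Hence $L(\widehat f_n)\le\inf_{k\le K_n}L(f_k)+o(1)$ almost surely. Now apply Theorem 1 of [15] with a slowly growing $k_n\le K_n$. ∎

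The proof of Theorem 1 has three ingredients.

* A linear program reads $N$ digits, each carrying about $\ln N$ bits, from a ratio that moves slowly with $k$. This combines the ideas of bit extraction [3] and deformed products [1].
* The program is encoded by sets, in such a way that $O(N)$ random observations enforce its equations. We borrow disjoint parity checks from majority-logic decoding [17], the incidence structure of Wenger [19], and sparse random combinations from erasure coding [14].
* Each digit switches on a line in a finite plane. Some choice of lines covers nearly everything while avoiding all the negative hold-out points. The richness of unions of lines was exploited by Eisenstat [7].

## 4. A linear system that reads digits

Let $N$ be large and let $p$ be a prime with $N^{1/100}/2\le p\le N^{1/100}$. Put
$$q=\lfloor\sqrt p/4\rfloor,\qquad T=2q-1,\qquad W=\lceil N^{4/5}\rceil,\qquad\Delta=N^{3/4}.$$
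Note that $4T^2\le p$. We call $i=1,\dots,N$ the *stages*. The system has the nonnegative variables
$$\alpha_w,\beta_w,\gamma_w\ (1\le w\le W),\qquad c_0,\dots,c_{2N},\qquad u_0,\dots,u_{11N},\qquad x_{i,0},\dots,x_{i,T},\qquad y_i^+,y_i^-,$$
and the free variables $v_i$, $b_i$, and $e_1,\dots,e_{2N+5}$. We abbreviate
$$v_0=u_{3N},\qquad e_0=c_{2N},\qquad M_0=c_{2N}+\sum_w\gamma_w,\qquad M_i=\sum_tx_{i,t}.$$
Write $\mathbf x$ for the vector of all variables and $B\mathbf x$ for the vector of the following linear forms:

$$\textstyle\sum_w\alpha_w-c_0,\qquad pc_{t-1}-c_t\quad(1\le t\le2N),\tag{1}$$

$$\textstyle\sum_w\beta_w-u_0,\qquad pu_{t-1}-u_t\quad(1\le t\le11N),\tag{2}$$

$$M_{i-1}-M_i,\tag{3}$$

$$M_i+2b_i,\tag{4}$$

$$\textstyle\sum_ttx_{i,t}+y_i^+-y_i^--v_{i-1},\tag{5}$$

$$\textstyle T\sum_{t\text{ odd}}x_{i,t}-v_i,\tag{6}$$

$$\begin{cases}pe_{i-1}+\sum_tt^2x_{i,t}+3T(y_i^++y_i^-)-e_i,&1\le i\le N,\\ pe_{i-1}-e_i,&N<i\le2N,\\ -e_{i-1}-e_i,&2N<i\le2N+5.\end{cases}\tag{7}$$

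The entries of $B$ lie in $\{-1,0,\dots,p\}$. Split each of the seven families by the parity of its index. This gives 14 *types*, each with at most $6N$ forms, and a variable occurs in at most one form of each type.

Stage $i$ is called *tight* if

* $x_{i,\cdot}$ is supported on two consecutive indices,
* $y_i^+>0$ only if it is supported on $\{T\}$, and
* $y_i^->0$ only if it is supported on $\{0\}$.

**Lemma 1.** *(i) If some stage is not tight, there is a direction $\dot{\mathbf x}$ with $B\dot{\mathbf x}=0$ that decreases a nonnegative variable only if that variable is positive. Apart from the $e_i$, it changes only at most six of the variables $x,y,v$, each by at most $2T$. Moreover,*
$$\dot e_{2N}\le-p^N,\qquad\sum_{i<2N}|\dot e_i|\le(1+o(1))\,|\dot e_{2N}|/p.$$

*(ii) For all digits $a_1,\dots,a_N\in\{0,\dots,q-1\}$ there is a $\theta\in[T^{-N},T]$ with the following property. If all stages are tight, $\|B\mathbf x\|_1\le\Delta$, $M_0\ge p^{2N}$, and $|v_0-\theta M_0|\le p$, then each $x_{i,\cdot}$ is supported on $\{2a_i,2a_i+1\}$.*

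PROOF. (i) If stage $i$ is not tight, one of the following moves is available.

* If $x_{i,t},x_{i,t'}>0$ with $t'\ge t+2$, move a unit from $t$ to $t+1$ and a unit from $t'$ to $t'-1$.
* If $y_i^+,x_{i,t}>0$ with $t<T$, move a unit from $t$ to $t+1$ and decrease $y_i^+$ by one.
* If $y_i^-,x_{i,t}>0$ with $t>0$, move a unit from $t$ to $t-1$ and decrease $y_i^-$ by one.

Each move preserves (3)–(5). Preserving (6) and (7) at stage $i$ requires $|\dot v_i|\le2T$ and $\dot e_i\le-2$. If $i<N$, absorb $\dot v_i$ by increasing one of $y_{i+1}^\pm$. Then $\dot e_{i+1}\le p\dot e_i+6T^2\le p\dot e_i/4$. Every further step up to $2N$ multiplies $\dot e$ by $p$, and the last five steps reverse its sign.

(ii) Put $\theta_N=T/2$, $\theta_{i-1}=2a_i+\theta_i/T$, and $\theta=\theta_0$. By backward induction, $\theta_{i-1}$ lies in $(2a_i,2a_i+1)$, at distance at least $T^{i-N}/2\ge T^{-N}$ from the endpoints. By (3), $|M_i-M_0|\le\Delta$.

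Suppose that $|v_{i-1}-\theta_{i-1}M_0|\le p^i\Delta$, which is true for $i=1$. By (5),
$$\Big|\sum_ttx_{i,t}+y_i^+-y_i^--\theta_{i-1}M_i\Big|\le2p^i\Delta<T^{-N}M_i.$$
So $\sum_ttx_{i,t}+y_i^+-y_i^-$ lies strictly between $2a_iM_i$ and $(2a_i+1)M_i$. Tightness forces $y_i^\pm=0$ and the asserted support. Hence $x_{i,2a_i+1}=\sum_ttx_{i,t}-2a_iM_i$, and (6) gives
$$|v_i-\theta_iM_0|\le2Tp^i\Delta+\Delta+T\Delta\le p^{i+1}\Delta.$$
This continues the induction. ∎

## 5. Coding the system by sets

We need to express coefficients as large as $p$ by zeros and ones, while keeping the number of equations of order $N$. This step is the source of the factor $\ln n$ in $\Psi_n$.

In $\mathbb F_p^4$, consider the directions $(1,l,l^2,l^3)$, $l=0,\dots,p-1$. Any four of them are linearly independent. There are $p^4$ affine lines with these directions, which we call *rays*. A *block* consists of $\mathbb F_p^4$ together with one extra point $\infty_R$ for each ray $R$. Write $\bar R=R\cup\{\infty_R\}$.

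For each type, take $r=\lceil6N/p^4\rceil$ disjoint blocks, and assign each form of that type its own ordinary point in them. The elements of the blocks are called *checks*. Each variable $\xi$ receives a set $\Sigma_\xi$ of checks, which is the union of one piece for each form containing $\xi$. For the form assigned to the point $z$, the piece is

* $\{z\}$, if the coefficient of $\xi$ is $-1$;
* the union of the sets $\bar R\setminus\{z\}$ over the rays through $z$ with the first $t$ directions, if the coefficient is $t\ge1$.

We also add an *auxiliary* free variable for each ray $R$, with set $\bar R$. Given values of all the variables, define the vector
$$\ell=\sum_\xi\xi\,\mathbb I_{\Sigma_\xi}.$$

**Lemma 2.** *The vector $B\mathbf x$ is a linear function of $\ell$, and $\|B\mathbf x\|_1\le p\|\ell\|_1$. If $B\mathbf x=0$, the auxiliary variables can be chosen so that $\ell=0$ and their absolute values sum to at most $\sum_\xi B_\xi^+|\xi|$. Here $B_\xi^+\le14p$ is the sum of the positive entries in the column of $\xi$.*

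PROOF. A piece with coefficient $t$ has indicator $\sum_R\mathbb I_{\bar R}-t\mathbb I_{\{z\}}$, where the sum is over the rays it uses. This includes the case $t=-1$. Hence
$$\ell=\sum_R\mu_R\mathbb I_{\bar R}-\sum_z(B\mathbf x)_z\mathbb I_{\{z\}},$$
where $\mu_R$ is the auxiliary variable of $R$ plus the sum of the variables that use $R$. Since $\ell(\infty_R)=\mu_R$, we get
$$(B\mathbf x)_z=\sum_{R\ni z}\ell(\infty_R)-\ell(z).$$
This proves the first claim. For the second, make every $\mu_R$ zero. ∎

Observing each check separately would take of order $N\ln N$ random points, so we observe sparse sums of checks instead. Put two checks in the same *group* if they have the same type and occupy the same position in their blocks. There are $G=28p^4$ groups of $r$ checks each, and each $\Sigma_\xi$ meets a group at most once.

Give each group $\Gamma$ a zero-one matrix with $r^2$ rows, whose columns are indexed by $\Gamma$. A row $\sigma$ *hits* $\xi$ if it has a one at a check in $\Sigma_\xi$. The sum of the variables hit by $\sigma$ is then $\sigma\cdot\ell_\Gamma$, where $\ell_\Gamma$ is the restriction of $\ell$ to $\Gamma$.

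**Lemma 3.** *Let $\eta_0\in(0,1/2]$. There is a constant $C=C(\eta_0)$ such that, for large $N$, the matrices can be chosen with the following properties.*

*(i) The sets $\{\text{rows that hit }\xi\}$ have VC dimension bounded by an absolute constant.*

*(ii) Draw $\nu\ge Cr$ rows $\sigma_i$ of any one matrix uniformly with replacement. Give them independent labels with $\mathbb P\{Y_i=1\}=\eta_0$. Then, with probability at least $1-\exp(-r^{1/4})$,*
$$\|\ell\|_1\le\frac{r^{2/3}}\nu\sum_{i=1}^\nu(-Y_i\,\sigma_i\cdot\ell)_+\qquad\text{for all }\ell\in\mathbb R^r.\tag{8}$$

The proof is in the Appendix.

## 6. The example

From now on $\phi$ is the exponential or the logit cost. Both satisfy
$$\phi(z)\ge z_+,\qquad\phi''(z)\ge e^{-|z|}/4.\tag{9}$$
Put $\eta_0=\epsilon/4$, $\delta=\eta_0/10$, and $Q=\lceil10/\epsilon\rceil$. Let $X$ be uniform on $[0,1)$. Set $\eta=1$ on $Z^+=[0,\delta/4)$ and $\eta=0$ on $Z^-=[\delta/4,\delta/2)$. Everywhere else $\eta=\eta_0$, except on the sources defined below.

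The class $\mathcal C$ contains the constants $\pm1$ and the two classifiers $s(2\mathbb I_{Z^s}-1)$, $s=\pm1$. Its other members have the form
$$g_{s,S}=s\,(2\mathbb I_{S\cup Z^{-s}}-1),\qquad S\subset J_0=[\delta/2,1).$$
Since the two constants cancel, $\lambda\mathcal F$ increases with $\lambda$. Also $s\mathbb I_{Z^s}\in\mathcal F$, and therefore
$$g_{s,S}\in\mathcal C\quad\text{implies}\quad s\mathbb I_S=\tfrac12(g_{s,S}+s)-s\mathbb I_{Z^{-s}}\in2\mathcal F.\tag{10}$$

We construct sets $J_0\supset J_1\supset\cdots$. Each is a finite union of disjoint half-open intervals of equal length, called its *cells*, and $J_0$ has one cell. Suppose that $J_{j-1}$ has $d$ cells. Level $j$ is defined as follows.

*Parameters.* Put $\tau=\delta2^{-j-1}/(3d)$ and $\bar h=2/(\eta_0\tau)$. Choose $\kappa\in(0,1/4)$ such that, for both costs,
$$(1-2\kappa)\phi'(-\bar h-2)>2\kappa\,\phi'(\bar h+2).\tag{11}$$
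Take $n=n_j>n_{j-1}$ from a sequence along which $m_n/\Psi_n\to0$, and write $m=m_n$. By Bertrand's postulate, for large $n$ there is a prime $P$ such that $N=dQP$ satisfies $1\le N\ln N/\sqrt{m\Psi_n}\le3$. With $p$ as in Section 4,
$$N=o(n),\qquad m+\ln n=o(N\ln p),\qquad p^{12N}\le K_n.\tag{12}$$
All asymptotic statements at level $j$ refer to this choice of $n$, with the earlier levels fixed. None of the estimates depends on the later levels. We take $n_j$ so large that they all hold and that the exceptional events of Section 7 have total probability at most $2^{-j}$.

*Anchors, rows, and sources.* Remove the initial interval of length $3\tau$ from each cell $D$ of $J_{j-1}$. What remains is $J_j$. The first third of the removed interval is the *anchor* of $D$. The other two thirds are used only in the leftmost cell $D_1$.

* The second third is cut into $G$ equal intervals, one for each group. Each of these is cut into $r^2$ equal *row intervals*, one for each row of the group's matrix.
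* The last third is cut into $3W$ equal *sources*, one for each of the variables $\alpha_w,\beta_w,\gamma_w$. On the sources we set $\eta=1-\kappa$.

The complement of $\bigcap_jJ_j$ has measure $\delta$.

*Planes.* Cut the remainder of each $D$ into $P^2$ equal intervals, and identify them with the points of the affine plane $\mathbb F_P^2$. Cutting each of these into $n^3$ equal intervals gives the cells of $J_j$.

Assign $QP$ stages to each plane, and single out one of them, $i(D)$. Give each stage $i$ a family of $q$ parallel lines $\Lambda_{i,0},\dots,\Lambda_{i,q-1}$ of its plane, using no line twice. This is possible because $\lfloor P/q\rfloor\ge Q$.

*Classifiers.* For each variable $\xi$, including the auxiliary ones, let $S_\xi$ be the union of the intervals of the rows that hit $\xi$, together with

* the source of $\xi$, if it has one;
* the line $\Lambda_{i,\lfloor t/2\rfloor}$, if $\xi=x_{i,t}$;
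* the whole plane of $D$, if $\xi=b_{i(D)}$.

Add to $\mathcal C$ the classifier $g_{+,S_\xi}$ for every variable, $g_{-,S_\xi}$ for every free variable, and $g_{\pm,S}$ for every cell $S$ of $J_j$.

**Lemma 4.** *The VC dimension of $\mathcal C$ is bounded by an absolute constant, and (D) holds. At each level, the indicators of the sources of $\gamma_w$, $\alpha_w$, and $\beta_w$ belong to $n^9\mathcal F$, $n^9p^{4N}\mathcal F$, and $n^9p^{11N}\mathcal F$, respectively.*

PROOF. A bounded number of set operations preserves an absolute bound on the VC dimension. It therefore suffices to consider intervals, unions of row intervals, and lines. The unions of row intervals are covered by Lemma 3(i), since different levels use disjoint regions for them.

Let $U$ be a set of at least three points shattered by the lines of all levels. Let $j$ be the first level at which $U$ is not contained in one cell of $J_j$. Choose $z,z'\in U$ not in a common cell of $J_j$, and a third point $z''\in U$. A line of an earlier level contains all of $U$ or none of it. A line of a later level cannot contain both $z$ and $z'$. So the lines containing $z,z'$ but not $z''$ all have level $j$, and they shatter the rest of $U$. The lines of one level have VC dimension at most two, so $|U|\le5$.

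Next, set one source variable equal to one and the others to zero, and solve $B\mathbf x=0$ as follows. The forms (1) and (2) determine $c$ and $u$. Put $x_{i,0}=M_0$ and $y_1^+=v_0$, and let all other $x$ and $y$ vanish. The forms (4), (6), and (7) determine the free variables. The largest absolute entry of this solution is $1$, $p^{4N}$, or $p^{11N}$ in the three cases.

Choose the auxiliary variables by Lemma 2. Then $\sum_\xi\xi\mathbb I_{S_\xi}$ equals the indicator of the source outside $J_j$. On $J_j$ it is constant on each cell, so it can be cancelled by indicators of cells. There are at most $N^2$ variables and $n^5$ cells, and (10) gives the stated bounds.

Finally, the pointwise minimizer of the expected cost is a constant outside the sources and $Z^\pm$. On the sources of each level it is a larger constant. Start with the first constant, add the right multiples of the source indicators of the first $l$ levels, and add $l(\mathbb I_{Z^+}-\mathbb I_{Z^-})$. The resulting function lies in some $\lambda\mathcal F$. As $l\to\infty$, its cost tends to the infimum by dominated convergence. This proves (D). ∎

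## 7. The regularization path

Fix a level $j$ and let $n=n_j$. Call the training sample *regular* if the following hold.

1. Both $Z^+$ and $Z^-$ contain training points, and the leftmost cell of $J_j$ contains none.
2. Each anchor of level $j$ contains at least $n\eta_0\tau/2$ points of each label.
3. Each source of level $j$ contains at least $n\tau/(6W)$ points. The proportion of negative labels among them lies in $[\kappa/2,2\kappa]$.
4. The interval of each group contains at least $n\tau/(2G)$ points, and they satisfy (8).

We have $Gr=O(N)=o(n)$ and $n/W\ge N^{1/5}$. By Chernoff bounds and Lemma 3(ii), the sample is regular with probability tending to one.

**Lemma 5.** *For a regular sample and every $k$:*

*(i) $A_n(f_k)\le1$, and $A_n(f_k)\le A_n(f_k+f)+\lambda/k$ for all $f\in\lambda\mathcal F$.*

*(ii) If $|f_k(X_i)|\le H$ and $|f_{k+1}(X_i)|\le H$, then $(f_k(X_i)-f_{k+1}(X_i))^2\le16ne^H/k$.*

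*(iii) If $g_{s,S}$ has positive weight in $f_k$, then $S$ contains a training point.*

PROOF. (i) Compare $f_k$ with $0$ and with $k(f_k+f)/(k+\lambda)$, and use convexity.

(ii) The same scaling gives $A_n(f_k)\le A_n(f_{k+1})+1/k$. The midpoint of $f_k$ and $f_{k+1}$ lies in $(k+1)\mathcal F$, so
$$\frac{A_n(f_k)+A_n(f_{k+1})}2-A_n\Big(\frac{f_k+f_{k+1}}2\Big)\le\frac1{2k}.$$
Every observation contributes a nonnegative term to the left side. By (9), the $i$th term is at least $e^{-H}(f_k(X_i)-f_{k+1}(X_i))^2/(32n)$.

(iii) Otherwise, transfer the weight to the constant $-s$. This increases the margins on $Z^{-s}$ and changes no other training margin. ∎

Let $E$ be the union of the leftmost cell of $J_j$ and the cells of $J_j$ that contain training points. Its measure is at most $2/n^2$.

**Theorem 3.** *For a regular sample and any choice of the minimizers:*

*(i) $L(f_k)\ge1-\epsilon$ for every $k>n^{10}$.*

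*(ii) For all $a_1,\dots,a_N\in\{0,\dots,q-1\}$ there is a $k\le p^{12N}$ such that, within $J_j\setminus E$, the function $f_k$ is positive exactly on $\bigcup_i\Lambda_{i,a_i}$.*

PROOF. Fix a representation of each $f_k$. Give each variable $\xi$ of level $j$ the value twice the weight of $g_{+,S_\xi}$ minus twice the weight of $g_{-,S_\xi}$. The nonnegative variables then have nonnegative values.

The classifiers of earlier levels are constant on each cell $D$ of $J_{j-1}$. A set of a later level lies in the union of the leftmost cell of $J_j$ and one other cell of $J_j$. By Lemma 5(iii), there are therefore constants $h_D$ such that
$$f_k=h_D+\sum_\xi\xi\,\mathbb I_{S_\xi}\qquad\text{on }D\setminus E.\tag{13}$$

*Step 1: The equations hold approximately.* On the anchor of $D$ we have $f_k=h_D$. Since $A_n(f_k)\le1$ and $\phi(z)\ge z_+$, regularity gives $|h_D|\le\bar h$.

On the interval of a row $\sigma$ of the group $\Gamma$, we have $f_k=h_{D_1}+\sigma\cdot\ell_\Gamma$. Summing (8) over the groups and using Lemma 2,
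$$\|B\mathbf x\|_1\le p\|\ell\|_1\le p\,r^{2/3}G\,(2/\tau+\bar h)=O(N^{2/3+1/20})\le\Delta.\tag{14}$$
On a source, $-\bar h\le f_k\le12W/(\kappa\tau)$, where the upper bound comes from the negative labels. Thus $|f_k|\le H=N^{9/10}$ on all anchors, row intervals, and sources of level $j$. By (1), it also follows that $M_0\le N^2p^{2N}$.

*Step 2: The sources are switched on.* Suppose that $f_k\le\bar h+1$ on a source. By (11), adding its indicator lowers $A_n$ by at least a positive constant times $1/W$, and this exceeds $1/n$. By Lemma 5(i), that is impossible if the indicator lies in $(k/n)\mathcal F$. Lemma 4 and (12) now give, for all $w$,
$$\gamma_w\ge1\ \text{ if }k>n^{10},\qquad\alpha_w\ge1\ \text{ if }k\ge p^{8N},\qquad\beta_w\ge1\ \text{ if }k\ge p^{12N}.\tag{15}$$

*Step 3: Proof of (i).* Let $k>n^{10}$. Then $M_0\ge W$, while $\Delta+\bar h=o(W)$. By (3), (4), and (14),
$$0.9M_0\le M_i\le1.1M_0,\qquad-0.6M_0\le h_D+b_{i(D)}\le-0.4M_0.\tag{16}$$
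On the plane of $D$, outside $E$, we have $f_k=h_D+b_{i(D)}+F$, where
$$F=\sum_{i,t}x_{i,t}\,\mathbb I_{\Lambda_{i,\lfloor t/2\rfloor}}.$$
Under the uniform distribution on the plane, the indicators of distinct lines have mean $1/P$ and nonpositive covariance. So $F$ has mean at least $0.9QM_0$ and variance at most $1.21QM_0^2$. By Chebyshev's inequality, $F>M_0$ on all but a fraction $2/Q$ of the plane. Wherever $F>M_0$ outside $E$, we have $f_k>0$. Therefore
$$L(f_k)\ge(1-\eta_0)(1-\delta-2/Q-2/n^2)\ge1-\epsilon.$$

*Step 4: All stages are tight for $k\ge p^{8N}$.* By (1), (14), and (15),
$$M_0\ge c_{2N}\ge p^{2N}(W-\Delta)\ge p^{2N}.$$
By (7), $e_{2N}\ge p^{2N}(e_0-\Delta)>\Delta$. Hence $e_{2N},\dots,e_{2N+5}$ are alternately positive and negative.

Suppose that some stage is not tight. Take the direction of Lemma 1(i), and extend it by Lemma 2 so that $\ell$ does not change. We move by a small step $t>0$ in this direction, as follows.

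The last six $e_i$ all move toward zero by $t|\dot e_{2N}|$. We achieve this by removing weight $t|\dot e_{2N}|/2$ from three classifiers $g_{+,S}$ and three classifiers $g_{-,S}$. Their constant parts cancel. This frees weight $3t|\dot e_{2N}|$ and strictly increases the margins on $Z^\pm$.

To decrease a nonnegative variable, we transfer weight to the constant $-1$. This needs no extra weight and only increases the margins on $Z^-$.

All other changes are made through (10), at a weight of two per unit. By Lemmas 1 and 2, they total at most $(1+o(1))t|\dot e_{2N}|$ units, because the columns of the last six $e_i$ have no positive entries. We also cancel the resulting change on each cell of $J_j$ that contains a training point. This takes at most $4nt=o(tp^N)$ further units.

The total weight has not increased. The training margins outside $Z^\pm$ are unchanged, and those on $Z^\pm$ are larger. This contradicts the minimality of $f_k$.

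*Step 5: Proof of (ii).* Let $k\ge p^{8N}$. When $k$ increases by one, Lemma 5(ii) and Step 1 show that the training values on anchors, row intervals, and sources change by at most
$$\omega=(16ne^Hp^{-8N})^{1/2}=p^{-4N+o(N)}.$$
Each source variable therefore changes by at most $2\omega$. Apply (8) to the difference of the two vectors $\ell$, and then Lemma 2. This shows that $B\mathbf x$ changes by at most $2pGr^{2/3}\omega\le N\omega$ in the norm $\|\cdot\|_1$. Solving (1) and (2), we find that $M_0$ and $v_0$ each change by at most $3Np^{3N}\omega\le1$.

Take $\theta$ from Lemma 1(ii). At $k=p^{8N}$ we have $u_{11N}\le2k$, so (2) gives $v_0\le2+\Delta<\theta M_0$. At $k=p^{12N}$, (15) gives $v_0\ge p^{3N}(W-\Delta)>\theta M_0$. In between, $v_0-\theta M_0$ moves in steps of size at most $1+T\le p$. Hence $|v_0-\theta M_0|\le p$ for some $k$.

For this $k$, Lemma 1(ii) gives $F=\sum_iM_i\mathbb I_{\Lambda_{i,a_i}}$. The assertion follows from (16). ∎

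PROOF OF THEOREM 1. Lemma 4 gives (D) and the bound on the VC dimension. Since $\eta=\eta_0$ outside a set of measure at most $\delta$,
$$0.9\eta_0\le L^*\le\eta_0+\delta\le\epsilon.$$
Let $n=n_j$, and condition on a regular training sample.

Every $f_k$ has error probability at least $L^*$. By Hoeffding's inequality, with probability at least $1-n^{10}e^{-m\eta_0^2/50}$, all $f_k$ with $k\le n^{10}$ have hold-out error frequency at least $0.8\eta_0$. This probability tends to one.

We now find a candidate that does better on the hold-out. A line has measure at most $Q/N$. By (12), it contains no negative hold-out point with probability at least $(1-Q/N)^m\ge q^{-1/2}$. The $q$ lines of a stage are disjoint, so their occupancy indicators are negatively associated [6]. Thus, with probability at least $1-Ne^{-\sqrt q}$, every stage has a line free of negative hold-out points. Let $\Lambda_{i,a_i}$ be the first such line of stage $i$, and put $U=\bigcup_i\Lambda_{i,a_i}$.

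The Chebyshev calculation of Step 3, applied to $\sum_i\mathbb I_{\Lambda_{i,a_i}}$, shows that $J_j\setminus U$ has measure at most $2/Q$. Hence
$$\mathbb P\{X\notin J_j\}\le0.1\eta_0,\qquad\mathbb P\{X\in J_j\setminus U,\ Y=1\mid U\}\le2\eta_0/Q+\delta\le0.3\eta_0.$$
The set $U$ depends only on the negative hold-out points. Given these and all the labels, the positive hold-out points are i.i.d. with the law of $X$ given $Y=1$. So, with probability tending to one, the two displayed events together account for a fraction at most $\eta_0/2$ of the hold-out. Also, $E$ contains no hold-out point with probability at least $1-2m/n^2$, which tends to one.

By Theorem 3(ii) and (12), some $f_k$ with $k\le K_n$ is positive exactly on $U$ within $J_j\setminus E$. Its hold-out error frequency is at most $\eta_0/2$. The selected index must therefore exceed $n^{10}$, and Theorem 3(i) gives $L(\widehat f_n)\ge1-\epsilon$.

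By the choice of $n_j$, the exceptional events have total probability at most $2^{-j}$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix

Choose all entries of all the matrices independently, each equal to one with probability $\pi=r^{-1/8}\le N^{-1/10}$. We show that each property in Lemma 3 holds with probability tending to one.

### A. Proof of Lemma 3(i)

*Step 1: The sets $\Sigma_\xi$ have bounded VC dimension.* They are obtained by boundedly many set operations from singletons, rays, and two further families, indexed by a center $z$ and an integer $t$. The first consists of the sets of extra points of the first $t$ rays through $z$. The second consists of the unions of those rays, which we call *stars*.

Two points lie on at most one ray, so the rays have VC dimension at most two. In the first family, the members containing two given extra points have the same center. They are nested, so four points cannot be shattered.

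Let $U$ be shattered by the stars. Then $U$ lies in one block. Suppose that two points of $U$ lie on no common ray. Since any four directions are independent, their difference has at most one representation as a combination of two directions. At most two centers are then possible for a star containing both. Stars with the same center are nested, so $2^{|U|-2}\le2|U|$ and $|U|\le5$.

Otherwise, every two points of $U$ share a ray. Rays form no triangles, so $U$ lies on a single ray, and a star containing two points of that ray contains all of it. In this case $|U|\le2$.

Let $V_0$ be the resulting absolute bound for the sets $\Sigma_\xi$.

*Step 2: Passing to the rows.* Fix an absolute constant $V$ such that $(60V+1)^{V_0}(V+1)^{59}<2^V$. Call a matrix entry *relevant* to $\xi$ if its check belongs to $\Sigma_\xi$. Each row has at most one such entry.

There are at most $N^3$ rows and $N^2$ variables. The probability that some $V$ rows contain $60V$ ones, each relevant to one of some $V$ variables, is thus at most
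$$N^{5V}2^{V^2}N^{-6V}\to0.$$
Assume that this does not happen, and fix $V$ rows. Pick variables one at a time for as long as one can be found that brings at least 60 new relevant ones in these rows. The process stops in fewer than $V$ steps, having collected fewer than $60V$ ones.

For any $\xi$, the subset of the $V$ rows that hit $\xi$ is determined by the trace of $\Sigma_\xi$ on the checks of the collected ones, together with at most 59 further rows. By Sauer's lemma and the choice of $V$, fewer than $2^V$ subsets occur. ∎

### B. Proof of Lemma 3(ii)

Let $\sigma\in\{0,1\}^r$ have independent Bernoulli$(\pi)$ entries. By homogeneity, it suffices to prove (8) on $\mathcal L=\{\ell:\mathbb E|\sigma\cdot\ell|=1\}$.

*Step 1: The shape of $\mathcal L$.* Let $\ell\in\mathcal L$. Conditioning on all entries but one gives $|\ell_t|\le1/\pi$. Let $\sigma'$ be an independent copy of $\sigma$, and put $S=\sum_t\ell_t^2\mathbb I_{[\sigma_t\ne\sigma_t']}$. By Khintchine's inequality,
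$$\mathbb E\sqrt S\le\sqrt2\,\mathbb E|(\sigma-\sigma')\cdot\ell|\le3.$$
So $\mathbb P\{S\le36\}\ge1/2$, and
$$e^{-37}\le\mathbb Ee^{-S}\le\exp\Big(-\pi\sum_t(1-e^{-\ell_t^2})\Big).$$
It follows that $\sum_t\min(\ell_t^2,1)\le74/\pi$. Separating the coordinates of absolute value greater than one, we can write $\ell=\ell'+\ell''$ with
$$\|\ell'\|_1\le74/\pi^2,\qquad\|\ell''\|_2^2\le74/\pi.$$
In particular, $\|\ell\|_1=O(r^{9/16})$. Also $\mathbb E(\sigma\cdot\ell)^2\le1+\pi\|\ell\|_2^2\le1+74r^{1/4}$. Hence, uniformly on $\mathcal L$,
$$\mathbb E\min(|\sigma\cdot\ell|,r^{1/3})\ge1-o(1).\tag{17}$$

*Step 2: A deviation bound.* Let $\psi$ be a 1-Lipschitz function with $\psi(0)=0$ and values in $[0,r^{1/3}]$. Draw $\nu\ge r$ labeled rows i.i.d. from any law under which a row has at most $2\pi r$ ones on average. Put
$$\mathcal D=\sup_{\ell\in\mathcal L}\Big(\mathbb E\psi(-Y_1\sigma_1\cdot\ell)-\frac1\nu\sum_i\psi(-Y_i\sigma_i\cdot\ell)\Big),$$
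and let $\zeta=\nu^{-1}\sum_i\varepsilon_i\sigma_i$, with independent random signs $\varepsilon_i$. By symmetrization and the contraction principle [12],
$$\mathbb E\mathcal D\le2\,\mathbb E\sup_{\ell\in\mathcal L}\zeta\cdot\ell\le\frac{148}{\pi^2}\mathbb E\|\zeta\|_\infty+2\sqrt{74/\pi}\;\mathbb E\|\zeta\|_2.$$
Here $\mathbb E\|\zeta\|_\infty\le\sqrt{2\ln(2r)/\nu}$ and $\mathbb E\|\zeta\|_2\le\sqrt{2\pi r/\nu}$. Apply the bounded difference inequality [5, Theorem 9.2] with deviation $r^{-1/30}$. With probability at least $1-\exp(-2r^{4/15})$,
$$\mathcal D\le25\sqrt{r/\nu}+o(1).\tag{18}$$

*Step 3: Two applications.* First apply (18) to the $r^2$ rows of each random matrix, with $\psi(z)=\min(|z|,r^{1/3})$. Use (17), a Chernoff bound, and a union bound over the $G$ groups. With probability tending to one, every matrix has at most $2\pi r$ ones per row on average, and its row average of $\min(|\sigma\cdot\ell|,r^{1/3})$ is at least $1/2$ for all $\ell\in\mathcal L$.

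Fix such a matrix, and apply (18) to rows sampled from it, with $\psi(z)=\min(z_+,r^{1/3})$. The expectation in the definition of $\mathcal D$ is at least $\eta_0/2$. Take $C=(200/\eta_0)^2$. With the required probability,
$$\frac1\nu\sum_i(-Y_i\sigma_i\cdot\ell)_+\ge\eta_0/4\qquad\text{for all }\ell\in\mathcal L.$$
Since $\|\ell\|_1=o(r^{2/3})$ uniformly on $\mathcal L$, this proves (8). ∎
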